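# A necessary and sufficient condition for the super-optimal rate in non-parametric regression for functional valued processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pointwise estimation of a regression function from a path observed on $[0,T]$, with a regressor in a semi-metric space. Chesneau and Maillot obtained a mean-square error $\mathcal O(1/T)$ under a Castellana–Leadbetter condition. For weakly dependent regressors, we prove that this rate is attainable if and only if the regressor has a non-zero square integrable local time, in a generalized sense, at the point of interest. For Markov regressors and for regressors with a finite range of dependence, we find the minimax rate, parametric or not, in terms of a capacity of small balls. The indicator kernel can miss this rate by a power of $T$.

**Keywords:** Regression estimation; Functional variables; Local time; Capacity; Minimax rate.

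## 1 Introduction

Kernel regression goes back to Nadaraya (1964) and Watson (1964), and its theory now covers regressors in semi-metric spaces (see Ferraty and Vieu (2006)). For independent data, the rate is governed by small ball probabilities and can be logarithmic (Mas (2012)). A continuously observed path may be far more informative. Under conditions originating in Castellana and Leadbetter (1986), Bosq (1997) reached the parametric, or super-optimal, rate for $\mathbb R^d$-valued regressors; see also Blanke and Bosq (2008) and Shen and Sun (2010). Chesneau and Maillot (2013) extended this to semi-metric spaces, using the indicator kernel. Maillot and Chesneau (2021) give a parametric rate in probability, and Chaouch and Laïb (2021) obtain small ball rates for ergodic processes. In density estimation, the role of local time was studied by Bosq and Davydov (1999), and minimax rates over classes of processes by Blanke and Bosq (2000).

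These regression results give sufficient conditions for particular estimators. Here we fix the law of the regressor, keep the assumptions of Chesneau and Maillot (2013) on the response, and ask what the best estimator can do. We make no assumption on the size of small balls or on the irregularity of the paths. We obtain a necessary and sufficient condition for the rate $1/T$, together with minimax rates when it fails. Upper and lower bounds come from the two sides of one convex duality.

Section 2 describes the model. The estimators and the results are in Section 3, and examples in Section 4. Section 5 contains the proofs.

## 2 Problem and assumptions

Let $x$ be a fixed point of a semi-metric space $(\mathcal H,d)$, endowed with a countably generated $\sigma$-field for which $d(x,\cdot)$ is measurable. The regressor is a stationary process $X_t=X_0\circ\theta_t$, $t\in\mathbb R$, where $(\theta_t)$ is a measurable measure-preserving flow. Let $\mu$ be the law of $X_0$, and set $B(h):=\{y:d(x,y)\le h\}$. We suppose that $\mu(B(h))>0$ for all $h>0$. We write $\mathcal F_I$ for the completed $\sigma$-field generated by $(X_t)_{t\in I}$, and $\mathcal T:=\mathcal F_{[0,\infty)}$. The set of *kernels* $\mathcal K(h)$ consists of the bounded measurable functions $w\ge0$ vanishing outside $B(h)$, and $\mu(w):=\int w\,d\mu$.

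A response is a measurable real process $(Y_t)_{t\ge0}$, defined on an extension of the probability space, such that the law of $(X_t,Y_t)$ does not depend on $t$. Set
$$r(y):=\mathbb E(Y_0\mid X_0=y),\qquad \varepsilon_t:=Y_t-r(X_t).$$
The generalized regression function is covered by renaming $\Psi(Y_t)$ as $Y_t$. The goal is to estimate $r(x)$ from $(X_t,Y_t)_{t\in[0,T]}$, where $T\ge1$.

Fix $C_0,\eta,R>0$, $h_0\in(0,\infty]$, and a positive, non-increasing, integrable function $g$ on $[0,\infty)$. We keep the numbering of Chesneau and Maillot (2013).

**(H1)** For $y\in B(h_0)$, we have $|r(y)-r(x)|\le C_0\,d(x,y)^\eta$.

**(H3)** For $s,t\ge0$, on the event $\{X_s,X_t\in B(h_0)\}$,
$$\max\{|\mathbb E(\varepsilon_s\mid X_s,X_t)|,\ |\mathbb E(\varepsilon_s\varepsilon_t\mid X_s,X_t)|\}\le g(|s-t|).$$

**(H4)** For $t\ge0$, we have $\mathbb E(Y_t^2\mid\mathcal T)\le R$.

Let $\mathcal M$ be the class of responses satisfying these three conditions. The minimax risk is
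$$\mathcal R_T:=\inf_{\hat r}\sup_{\mathcal M}\mathbb E(\hat r-r(x))^2,$$
where the infimum is over all estimators, including those that use the law of $X$.

Each theorem below uses one of the following conditions on the dependence at large lags.

**(D1)** There are an integer $m\ge2$ and a constant $K>0$ such that, for $|s-t|\ge m$,
$$|\mathrm{Cov}(u(X_s)F,\ v(X_t)F')|\le K g(|s-t|)\,\mu(u)\mu(v).$$
Here $u,v$ range over $\mathcal K(h_0)$, and $F,F'$ over the variables bounded by $1$ in absolute value that are measurable for $\mathcal F_{[s-1,s+1]}$ and $\mathcal F_{[t-1,t+1]}$ respectively.

**(D2)** $\sum_{k\ge1}\varrho(k)<\infty$, where $\varrho(k)$ is the maximal correlation between $\mathcal F_{(-\infty,0]}$ and $\mathcal F_{[k,\infty)}$.

We say that $X$ has *finite range* if these two $\sigma$-fields are independent for some $k$. The letters $c,C$ denote positive constants depending only on the quantities in the assumptions in force. We set $h_1:=\min(h_0,1)$.

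**Comments:** The remaining assumption (H2) of Chesneau and Maillot (2013) is not made here. It requires, for small $h$ and an integrable $g_0$,
$$0<\beta_1\phi(h)\le\mu(B(h))\le\beta_2\phi(h),\qquad |\mathrm{Cov}(\mathbb 1_{B(h)}(X_s),\mathbb 1_{B(h)}(X_t))|\le g_0(|s-t|)\phi(h)^2 .$$
Its main restriction is the integrability of $g_0$ near $0$. Conditions (D1) and (D2) are not consequences of (H2), but they say nothing about small lags. Both hold, with $h_0=\infty$, if $X$ has finite range or is $\psi$-mixing with $\psi(t-2)=\mathcal O(g(t))$. Condition (D2) holds for every Markov process with an $L^2$ spectral gap, such as the Ornstein–Uhlenbeck process.

For $h_0=\infty$, (H3) is the original condition. Our (H1) is the Hölder condition at $x$ only. When $\eta\le1$, the functions used in our lower bounds are Hölder on all of $\mathcal H$, so the results also hold with the original form of (H1).

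## 3 Estimators and results

For $w\in\mathcal K(h)$, set $D:=\int_0^Tw(X_t)dt$ and
$$\hat r_w:=\frac1D\int_0^Tw(X_t)Y_t\,dt\quad\text{if }D>0,\qquad \hat r_w:=\frac1T\int_0^TY_t\,dt\quad\text{otherwise}.\tag{1}$$
The kernel need not be a function of the distance to $x$. We begin with an elementary bound.

**Proposition 3.1** *Let $h\le h_1$ and $w\in\mathcal K(h)$ with $\mu(w)=1$. For every response in $\mathcal M$,*
$$\mathbb E(\hat r_w-r(x))^2\le2C_0^2h^{2\eta}+\frac8{T^2}\iint_{[0,T]^2}g(|s-t|)\,\mathbb E[w(X_s)w(X_t)]\,ds\,dt+\frac{16R}{T^2}\mathrm{Var}(D).$$
*This remains true if $g$ is only bounded and integrable, and $X$ only has a constant marginal law.*

Under (H2), with $w=\mathbb 1_{B(h)}/\mu(B(h))$, the last two terms are $\mathcal O(1/T)$ uniformly in $h$. This recovers Theorem 3.1 of Chesneau and Maillot (2013), for every bandwidth $h=\mathcal O(T^{-1/(2\eta)})$.

To describe the best kernel, set $W(w):=\int_0^1w(X_t)dt$. A **local time at $x$** is any $L^1$-limit of a sequence $W(w_n)$ with $w_n\in\mathcal K(h_n)$ and $h_n\to0$. Normalized indicator kernels correspond to the usual occupation density.

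For $M\ge1$, let $H_M(a):=a^2-(a-M)_+^2$ be Huber's function on $[0,\infty)$. We define a capacity and a visit probability by
$$\kappa(h,M):=\sup_{w\in\mathcal K(h)}\mathbb E\big[2W(w)-H_M(W(w))\big],\qquad \pi(h):=\mathbb P\big(W(\mathbb 1_{B(h)})>0\big).$$
The capacity is non-decreasing in $h$ and non-increasing in $M$. It lies between $\mu(B(h))$ and $\pi(h)$, by Lemma 5.1. Let $\kappa_*:=\inf_{h,M}\kappa(h,M)$.

Theorem 3.1 characterizes the super-optimal rate.

**Theorem 3.1** *Suppose that (D1) holds, or that $X$ is Markov and (D2) holds. Then*
$$\frac c{\kappa_*}\le\liminf_{T\to\infty}T\mathcal R_T\le\limsup_{T\to\infty}T\mathcal R_T\le\frac C{\kappa_*},\qquad \kappa_*=\max_L\frac{(\mathbb EL)^2}{\mathbb EL^2},$$
*where $L$ ranges over the square integrable local times at $x$, with $0/0=0$ and $c/0=\infty$. More precisely:*

*(i) If $X$ has a non-zero square integrable local time at $x$, there are kernels $w_T$, not depending on $\eta$ or $C_0$, such that $\sup_{\mathcal M}\mathbb E(\hat r_{w_T}-r(x))^2=\mathcal O(1/T)$.*

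*(ii) Otherwise $T\mathcal R_T\to\infty$.*

*In the Markov case, (i) occurs if and only if $\inf_{h>0}\pi(h)>0$.*

Theorem 3.2 deals with slower rates as well. For $k\in\{0,1,2\}$, set
$$\Delta_k(T):=\inf\big\{h^{2\eta}:\ 0<h\le1,\ \ Th^{2\eta}\kappa(h,h^{-k\eta})\ge1\big\}.$$
We have $1/T\le\Delta_0\le\Delta_1\le\Delta_2\to0$. Since $\kappa(h,1)=\pi(h)$, the rate $\Delta_0$ involves only visit probabilities.

**Theorem 3.2** *For $T$ large enough, the following hold.*

*(i) For every $X$, we have $\mathcal R_T\ge c\Delta_0(T)$.*

*(ii) Under (D1), we have $c\Delta_1(T)\le\mathcal R_T\le C\Delta_2(T)$.*

*(iii) If $X$ has finite range, then $\mathcal R_T\asymp\Delta_2(T)$.*

*(iv) If $X$ is Markov and (D2) holds, then $\mathcal R_T\asymp\Delta_2(T)\asymp\Delta_0(T)$.*

*All the upper bounds are attained by estimators of the form (1).*

Under (D1) alone, we do not know whether $\Delta_2$ is always the exact rate.

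The optimal kernels depend on the law of $X$. This can be avoided in the subclass $\mathcal M^*\subset\mathcal M$ defined by
$$\mathbb E(\varepsilon_t\mid\mathcal T)=0,\qquad|\mathbb E(\varepsilon_s\varepsilon_t\mid\mathcal T)|\le g(|s-t|),$$
which covers noises independent of $X$. Let $J(h)$ be the set of integers $j\in[1,T]$ such that $\int_{j-1}^j\mathbb 1_{B(h)}(X_t)dt>0$, and let $N(h)$ be its cardinality. Let $\hat h$ be the smallest $h\in\{2^{-l}h_1:l=0,1,\dots\}$ with $N(h)h^{2\eta}\ge1$. We give equal weight to all the visited intervals:
$$\tilde r:=\frac1{N(\hat h)}\sum_{j\in J(\hat h)}\frac{\int_{j-1}^j\mathbb 1_{B(\hat h)}(X_t)Y_t\,dt}{\int_{j-1}^j\mathbb 1_{B(\hat h)}(X_t)\,dt},$$
with $\tilde r:=0$ if $\hat h$ does not exist.

**Theorem 3.3** *Under (D2), the minimax risk over $\mathcal M^*$ is of exact order $\Delta_0(T)$ as $T\to\infty$, and $\tilde r$ attains this order.*

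## 4 Examples

Take $x=0$ in a Euclidean plane, for instance a two-dimensional subspace of $\mathbb L^2([-1,1])$. Let $h_0=\infty$ and $g(t)=(1+t)^{-2}$. The process $X$ waits at $z=(2,0)$ for an exponential time of mean $1$. It then draws a speed $V$ uniformly in $(0,1)$ and performs the *run*
$$V(1-s)(\cos V,\sin V),\qquad0\le s<1.$$
It then returns to $z$ and starts afresh. We take the stationary version.

**Proposition 4.1** *(i) For the regressor $X$, we have $\mathcal R_T\asymp1/T$. However, for large $T$, the indicator kernel satisfies*
$$\inf_{0<h\le1}\ \sup_{\mathcal M}\ \mathbb E(\hat r_{\mathbb 1_{B(h)}}-r(0))^2\ge c\,T^{-2\eta/(2\eta+1)}(\log T)^{-4}.$$

*(ii) For the real regressor $|X|$, we have $\mathcal R_T\asymp(T\log^2T)^{-2\eta/(2\eta+1)}$, although $\pi(h)\ge1/2$ for all $h$.*

By (i), no weakening of (H2) could yield Theorem 3.1 for the indicator kernel. By (ii), visit probabilities do not determine the rate outside the Markov case.

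Consider next a stationary Gaussian process in a separable Hilbert space, with $\gamma$-Hölder paths and a covariance operator of infinite rank. Projection on $k$ eigenvectors gives $\mu(B(h))=\mathcal O(h^k)$ for every $k$. The Hölder constant $\Lambda$ of the path on $[0,1]$ has all moments, by Fernique's theorem. A time grid of mesh $h^{2/\gamma}$ then gives
$$\pi(h)\le(h^{-2/\gamma}+2)\,\mu(B(2h))+\mathbb P(\Lambda>1/h)=\mathcal O(h^k)\quad\text{for every }k.$$
By Theorem 3.2-(i), no estimator has a polynomial rate over $\mathcal M$, however small $\gamma>0$ is.

## 5 Proofs

### 5.1 Intermediary results

Throughout, $0<h\le h_1$ and $M\ge1$. We write $\kappa=\kappa(h,M)$, $W=W(w)$, $w_t=w(X_t)$ and $W_j=\int_{j-1}^jw_t\,dt$. We use three standard facts.

First, (H4) gives $|r|\le\sqrt R$ $\mu$-a.e., hence $|r(x)|\le\sqrt R$ by (H1). So $\varepsilon_t$ and $Y_t-r(x)$ have conditional second moments at most $4R$ given $\mathcal T$. For $\mathcal T$-measurable weights $a_t\ge0$ and $A\in\mathcal T$, the Cauchy–Schwarz inequality yields
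$$|\mathbb E(\varepsilon_s\varepsilon_t\mid\mathcal T)|\le4R,\quad\ \mathbb E\Big(\int a_t\varepsilon_tdt\Big)^2\le4R\,\mathbb E\Big(\int a_tdt\Big)^2,\quad\ \mathbb E[\mathbb 1_A(\hat r_w-r(x))^2]\le4R\,\mathbb P(A).\tag{2}$$

Second, under (D2), variables $V_j\in L^2(\mathcal F_{[j-1,j]})$ satisfy
$$\mathrm{Var}\Big(\sum_jV_j\Big)\le\Big(3+2\sum_{k\ge1}\varrho(k)\Big)\sum_j\mathbb EV_j^2.\tag{3}$$

Third, we use Le Cam's *two-point bound* (Tsybakov (2009), Chapter 2). Suppose that two responses have $r(x)=0$ and $r(x)=\delta$, and that the Kullback divergence between the laws of the observations is at most $1/2$. The total variation distance is then at most $1/2$, by Pinsker's inequality. Hence every estimator has risk at least $\delta^2/8$ under one of the two.

Lemma 5.1 gives the dual form of the capacity. It is modelled on the dual definitions of capacity in potential theory (Fuglede (1965), Meyers (1970)).

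**Lemma 5.1** *(i) We have $\mu(B(h))\le\kappa(h,M)\le\kappa(h,1)=\pi(h)$, and $\kappa\ge(\mathbb EW)^2/\mathbb EW^2$ for all $w\in\mathcal K(h)$.*

*(ii) The capacity $\kappa$ is the minimum of $\mathbb EZ^2$ over the variables $0\le Z\le M$ such that $\mathbb E[ZW(w)]\ge\mu(w)$ for all $w\in\mathcal K(h)$. It is attained by an $\mathcal F_{[0,1]}$-measurable $Z$.*

*(iii) For this $Z$, set $Z_u:=Z\circ\theta_u$ and $\bar Z_t:=\int_{t-1}^tZ_u\,du$. Then $\mathbb E(\bar Z_t\mid X_t)=q(X_t)$ for a function $q$ with $1\le q\le M$ on $B(h)$.*

Lemma 5.2 links the capacity to local times.

**Lemma 5.2** *We have $\kappa_*=\max_L(\mathbb EL)^2/\mathbb EL^2$, over the square integrable local times at $x$.*

Lemma 5.3 adapts the first entrance argument of Benjamini, Pemantle and Peres (1995).

**Lemma 5.3** *If $X$ is Markov and $p<\pi(h)$, there is $w\in\mathcal K(h)$ with $\mu(w)\ge p$ and $\mathbb EW^2\le8\mu(w)$. Hence $\kappa(h,M)\ge\pi(h)/8$.*

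The last three lemmas bound the risk.

**Lemma 5.4** *Under (D1), if $w\in\mathcal K(h)$ and $\mathbb E[2W-H_M(W)]\ge\kappa/2$, then*
$$\sup_{\mathcal M}\mathbb E(\hat r_w-r(x))^2\le C\Big(h^{2\eta}+\frac1M+\frac1{T\kappa}\Big).$$

**Lemma 5.5** *Under (D1), we have $\mathcal R_T\ge c\min\{h^{2\eta},M^{-2},(T\kappa)^{-1}\}$. For $M=1$, this holds without (D1), and even for the minimax risk over $\mathcal M^*$.*

**Lemma 5.6** *If $X$ has finite range, then $\mathcal R_T\ge c\min\{h^{2\eta},M^{-1},(T\kappa)^{-1}\}$.*

### 5.2 Proofs of the intermediary results

**Proof of Lemma 5.1** (i) For $w=\mathbb 1_{B(h)}$ we have $W\le1$, so $2W-H_M(W)\ge W$. Next, $2a-H_1(a)=1-(1-a)_+^2$. This gives $\kappa(h,1)\le\pi(h)$, and equality follows by taking $w=\lambda\mathbb 1_{B(h)}$ with $\lambda\to\infty$. For the last claim, use $H_M(a)\le a^2$ and optimize over the multiples of $w$.

(ii) Set $\Phi(Z,w):=\mathbb E[Z^2+2(1-Z)W(w)]$. Since $H_M(a)=\max_{0\le z\le M}(2az-z^2)$, every $Z$ with values in $[0,M]$ satisfies
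$$\Phi(Z,w)\ge\mathbb E[2W-H_M(W)],$$
with equality for $Z=\min(W,M)$. So every admissible $Z$ has $\mathbb EZ^2\ge\kappa$.

The set $\mathcal Z:=\{Z\in L^2(\mathcal F_{[0,1]}):0\le Z\le M\}$ is convex and weakly compact. The function $\Phi$ is convex and weakly lower semicontinuous in $Z$. It is affine and continuous in $w$ on the convex set $\mathcal K(h)$, for the uniform norm. The minimax theorem of Sion (1958) therefore gives
$$\min_{Z\in\mathcal Z}\sup_w\Phi=\sup_w\min_{Z\in\mathcal Z}\Phi=\kappa.$$
Let $Z$ be a minimizer. As $\mathcal K(h)$ is a cone and the supremum is finite, $\mathbb E[(1-Z)W(w)]\le0$ for all $w$. Taking $w=0$ gives $\mathbb EZ^2\le\kappa$.

(iii) By stationarity, $\mathbb E[\bar Z_0w(X_0)]=\int_{-1}^0\mathbb E[Zw(X_{-u})]du=\mathbb E[ZW]\ge\mu(w)$ for all $w\in\mathcal K(h)$. Thus $q\ge1$ $\mu$-a.e. on $B(h)$, and we modify $q$ on a null set. $\square$

**Proof of Lemma 5.2** The local times form a cone, so it suffices to prove that $\kappa_*=\max_L\mathbb E[2L-L^2]$.

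Let $L$ be a square integrable local time. Since $H_M$ is Lipschitz, passing to the $L^1$-limit gives $\kappa(h,M)\ge\mathbb E[2L-H_M(L)]\ge\mathbb E[2L-L^2]$ for all $h$ and $M$.

Conversely, for $n\ge2$, choose $w_n\in\mathcal K(1/n)$ with
$$\mathbb E[2W(w_n)-H_n(W(w_n))]\ge(\kappa_*-1/n)_+.$$
With $U_n:=\min(W(w_n),n)$ and $V_n:=W(w_n)-U_n$, this reads
$$\mathbb E[2U_n-U_n^2]-2(n-1)\mathbb EV_n\ge(\kappa_*-1/n)_+ .$$
Hence $\|U_n\|_2\le2$ and $\mathbb EV_n\le1/(2n-2)$. A subsequence of $(U_n)$ converges weakly in $L^2$ to some $L$, and $\mathbb E[2L-L^2]\ge\kappa_*$ by weak lower semicontinuity of the norm.

By Mazur's lemma, there are finite convex combinations of $(U_k)_{k\ge n}$ converging to $L$ in $L^2$ as $n\to\infty$. The same combinations of the $w_k$ are kernels $\bar w_n\in\mathcal K(1/n)$, and $W(\bar w_n)\to L$ in $L^1$. So $L$ is a local time. $\square$

**Proof of Lemma 5.3** For $\lambda>0$ and $t\in[0,1]$, set
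$$a_t:=\lambda\mathbb 1_{B(h)}(X_t)\exp\Big(-\lambda\int_0^t\mathbb 1_{B(h)}(X_s)ds\Big).$$
Then $\int_0^1a_tdt\le1$, and $p_\lambda:=\mathbb E\int_0^1a_tdt$ tends to $\pi(h)$ as $\lambda\to\infty$. The Radon–Nikodym theorem on $[0,1]\times\mathcal H$ provides a measurable $v$ with $0\le v(t,y)\le\lambda\mathbb 1_{B(h)}(y)$ and $v(t,X_t)=\mathbb E(a_t\mid X_t)$ for almost every $t$.

Let $V:=\int_0^1v(t,X_t)dt$. For $s<t$, the variables $a_s$ and $X_t$ are independent given $X_s$. Therefore
$$\mathbb EV^2=2\iint_{0<s<t<1}\mathbb E[a_s\,v(t,X_t)]\,ds\,dt\le2\,\mathbb EV=2p_\lambda .$$
The kernel $w:=\int_0^1v(t,\cdot)dt$ satisfies $\mu(w)=p_\lambda$ and $W(w)\le\int_{-1}^1V\circ\theta_u\,du$. Hence $\mathbb EW^2\le4\mathbb EV^2\le8p_\lambda$. The last claim follows from Lemma 5.1-(i). $\square$

**Proof of Lemma 5.4** By (2), we may assume $M\ge8$. Set $\nu:=\mu(w)$. The hypothesis gives $\nu\ge\kappa/4$ and $\mathbb EH_M(W)\le2\nu$. Since $H_M(a)\ge Ma$ for $a>M$,
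$$\mathbb E[W^2\mathbb 1_{W\le M}]\le2\nu,\qquad\mathbb E[W\mathbb 1_{W>M}]\le2\nu/M.$$
Let $\chi_t:=\mathbb 1\{W_{\lceil t\rceil}\le M\}$, which is $\mathcal F_{[t-1,t+1]}$-measurable. Set
$$D':=\int_0^Tw_t\chi_t\,dt,\qquad N':=\int_0^Tw_t\chi_t\varepsilon_t\,dt,$$
and define $D''$, $N''$ in the same way with $1-\chi_t$. Summing over unit intervals and using the Cauchy–Schwarz inequality, we get
$$\mathbb ED''\le\frac{4T\nu}M,\qquad\iint_{[0,T]^2,\ |s-t|<m}\mathbb E[w_s\chi_sw_t\chi_t]\,ds\,dt\le4(2m+1)T\nu.\tag{4}$$

*Lower bound for $D'$.* We have $\mathbb ED'\ge T\nu/2$. Using (4) for small lags and (D1) for the others, $\mathrm{Var}(D')\le CT(\nu+\nu^2)$. As $\kappa\le1$, Chebyshev's inequality shows that $A:=\{D'\ge T\nu/4\}$ satisfies $\mathbb P(A^c)\le C/(T\kappa)$.

*Upper bound for $N''$.* By (2), (4) and $D''\le D$,
$$\mathbb E[\mathbb 1_A(N''/D)^2]\le4R\,\mathbb E[\mathbb 1_AD''/D]\le64R/M.$$

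*Upper bound for $N'$.* By (2) and (4), the lags $|s-t|<m$ contribute at most $CT\nu$ to $\mathbb EN'^2$. For the other lags, note that $0\le1-\chi_s\chi_t\le(1-\chi_s)+(1-\chi_t)$. Applying (H3) and (2), then (D1), we obtain
$$\begin{aligned}\mathbb E[w_sw_t\chi_s\chi_t\varepsilon_s\varepsilon_t]&\le g(|s-t|)\,\mathbb E[w_sw_t]+4R\,\mathbb E\big[w_sw_t\big((1-\chi_s)+(1-\chi_t)\big)\big]\\&\le Cg(|s-t|)\nu^2+4R\nu\big(\mathbb E[w_s(1-\chi_s)]+\mathbb E[w_t(1-\chi_t)]\big).\end{aligned}$$
Integration and (4) give $\mathbb EN'^2\le C(T\nu+T\nu^2+T^2\nu^2/M)$.

*Final bound.* On $A$, (H1) yields
$$|\hat r_w-r(x)|\le C_0h^\eta+\frac{4|N'|}{T\nu}+\frac{|N''|}D .$$
The event $A^c$ contributes at most $4R\,\mathbb P(A^c)$ to the risk, by (2). Adding these bounds proves the lemma. $\square$

In the next two proofs, $Z$, $\bar Z$ and $q$ are those of Lemma 5.1. We set
$$f(y):=\big(1-(d(x,y)/h)^\eta\big)_+,\qquad\tilde f:=f/q\ \text{ on }B(h),\quad\tilde f:=0\ \text{ elsewhere}.$$
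Both functions take values in $[0,1]$, we have $f(x)=1$, and
$$\mathbb E(\tilde f(X_t)\bar Z_t\mid X_t)=f(X_t).\tag{5}$$
The function $\alpha f$ satisfies (H1) whenever $0\le\alpha\le C_0h^\eta$.

**Proof of Lemma 5.5** Let $\beta$ be a two-sided Wiener process independent of $X$, and let $\sigma^2:=\min(R,g(1))/2$. Set $\delta^2:=c_1\min\{h^{2\eta},M^{-2},(T\kappa)^{-1}\}$, where $c_1$ is a small constant. For $\alpha\in\{0,\delta\}$, consider the stationary response
$$Y_t:=\tilde f(X_t)\big(\alpha\bar Z_t+\sigma(\beta_t-\beta_{t-1})\big).$$
By (5), $r=\alpha f$. Conditions (H1) and (H4) hold for small $c_1$, the latter because $\mathbb E(Y_t^2\mid\mathcal T)\le\delta^2M^2+\sigma^2$.

*Verification of (H3).* We have
$$\varepsilon_t=\alpha e_t+\sigma\tilde f(X_t)(\beta_t-\beta_{t-1}),\qquad e_t:=\tilde f(X_t)\bar Z_t-f(X_t).$$
The variable $e_t$ is $\mathcal F_{[t-1,t+1]}$-measurable, $|e_t|\le M$ and $\mathbb E(e_t\mid X_t)=0$. Let $\tau:=|s-t|$, $F'\in\{1,e_t/M\}$ and $K':=\max(2K,1/g(m))$. We claim that
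$$|\mathbb E(e_sF'\mid X_s,X_t)|\le K'Mg(\tau)\quad\text{on }\{X_s,X_t\in B(h_0)\}.\tag{6}$$
If $\tau<m$ or $Kg(\tau)>1/2$, this follows from $|e_sF'|\le M$. Otherwise, two applications of (D1) give, for $u,v\in\mathcal K(h_0)$,
$$|\mathbb E[u(X_s)v(X_t)e_sF']|\le MKg(\tau)\mu(u)\mu(v)\le2MKg(\tau)\,\mathbb E[u(X_s)v(X_t)].$$
By the monotone class theorem, the inequality between the outer terms extends from rectangles to all measurable subsets of $B(h_0)^2$. This proves (6).

On the same event, we deduce that
$$|\mathbb E(\varepsilon_s\mid X_s,X_t)|\le K'\delta Mg(\tau),\qquad|\mathbb E(\varepsilon_s\varepsilon_t\mid X_s,X_t)|\le K'\delta^2M^2g(\tau)+\sigma^2(1-\tau)_+ .$$
So (H3) holds for small $c_1$.

If $M=1$, then $\bar Z_t\le1$ and $q=1$ on $B(h)$, which forces $e_t=0$ a.s. In that case (D1) is not needed, and both responses belong to $\mathcal M^*$.

*Upper bound for the divergence.* The observations are a fixed function of $X$ and of the increments on $[-1,T]$ of $u\mapsto\sigma\beta_u+\alpha\int_{-1}^uZ_v\,dv$. By the Cameron–Martin formula, applied conditionally on $X$, the divergence is at most
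$$\frac{\delta^2(T+1)\mathbb EZ^2}{2\sigma^2}\le\frac{c_1}{\sigma^2}.$$
The two-point bound concludes the proof. $\square$

**Proof of Lemma 5.6** We construct a noise with a constant negative correlation at large lags. It hides from (H3) a common random shift, which cannot be distinguished from a change in $r$.

*Construction.* Choose an integer $p\ge4$ such that $\mathcal F_{(-\infty,0]}$ and $\mathcal F_{[p-3,\infty)}$ are independent. Set
$$n:=\lceil T\rceil+2,\qquad\lambda:=\min\{1/M,\ 1/(8n\kappa)\}.$$
Cut $\mathbb Z$ into stretches of $np$ consecutive integers, and each stretch into its $p$ residue classes modulo $p$. We call these classes *families*; each has $n$ elements. Within a family, the $\sigma$-fields $\mathcal G_j:=\mathcal F_{[j-2,j+1]}$ are independent. For $t\in I_j:=(j-1,j]$, both $X_t$ and $\bar Z_t$ are $\mathcal G_j$-measurable.

Take two-sided Wiener processes $\beta^j$, $j\in\mathbb Z$, and one standard normal variable $\zeta_{\mathcal J}$ for each family $\mathcal J$. All are independent of each other and of $X$. Set
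$$G_j:=\int_{j-2}^jZ_u\,d\beta^j_u,\qquad S_j:=\int_{j-2}^jZ_u^2\,du,\qquad b_j:=(1+\lambda^2S_j)^{-1/2}.$$
Then $S_j$ is $\mathcal G_j$-measurable, $\mathbb ES_j=2\kappa$ and $b_j^{-2}\le3$. For $t\in I_j$ and $j\in\mathcal J$, define
$$\xi_t:=b_j^{-1}\prod_{k\in\mathcal J\setminus\{j\}}b_k\ \cdot\ \Big(\tilde f(X_t)(\beta^j_t-\beta^j_{t-1})-\lambda f(X_t)\sum_{k\in\mathcal J\setminus\{j\}}G_k\Big).$$
Given $X$, this variable is centred. Since $1+\lambda^2\sum_kS_k\le\prod_k(1+\lambda^2S_k)$, its conditional variance is at most $3$.

*Covariance of $\xi$.* Let $s\in I_i$ and $t\in I_j$, with $i\ne j$ in the same family $\mathcal J$. Write $\Pi:=\prod_kb_k^2$ and $\Sigma:=\sum_kS_k$, where $k$ ranges over $\mathcal J\setminus\{i,j\}$. The prefactors of $\xi_s$ and $\xi_t$ have product $\Pi$, so
$$\mathbb E(\xi_s\xi_t\mid X)=\Pi\Big(\lambda^2f(X_s)f(X_t)\Sigma-\lambda\tilde f(X_s)\bar Z_sf(X_t)-\lambda f(X_s)\tilde f(X_t)\bar Z_t\Big).$$
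By (5) and the independence of the $\mathcal G_k$,
$$\mathbb E(\xi_s\xi_t\mid X_s,X_t)=-\gamma f(X_s)f(X_t),\qquad\gamma:=\mathbb E[\Pi(2\lambda-\lambda^2\Sigma)].\tag{7}$$
The $S_k$ of a family are i.i.d., so $\gamma$ does not depend on $i$, $j$ or $\mathcal J$. From $1-\lambda^2\Sigma\le\Pi\le1$, $\lambda\le1$ and $\lambda\mathbb E\Sigma\le1/4$, we get $\lambda\le\gamma\le2$.

*The two responses.* Let $\sigma^2:=\min(R,g(1))/10$ and $\delta^2:=c_1\min(h^{2\eta},\lambda)$. For $\alpha\in\{0,\delta\}$, $t\in I_j$ and $j\in\mathcal J$, set
$$Y_t:=(\alpha+\sigma\sqrt\gamma\,\zeta_{\mathcal J})f(X_t)+\sigma\xi_t .$$
Then $r=\alpha f$, $\mathbb E(\varepsilon_t\mid X)=0$ and $\mathbb E(\varepsilon_t^2\mid X)\le5\sigma^2$.

If $s$ and $t$ lie in different intervals $I_j$, then $\mathbb E(\varepsilon_s\varepsilon_t\mid X_s,X_t)=0$. This follows from (7) within a family, and from conditional independence across families. If they lie in the same interval, this quantity is at most $5\sigma^2\le g(|s-t|)$ in absolute value. Hence (H1), (H3) and (H4) hold for small $c_1$.

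To make $(X,Y)$ stationary, translate the whole time grid by an independent variable $U$, uniform on $[0,np]$. The preceding identities and bounds hold given $U$, hence also after averaging over $U$. Both responses then belong to $\mathcal M$.

*Upper bound for the divergence.* At most $2p$ families are involved in $[0,T]$. The observations are a fixed function of $X$, $U$, $(\beta^j)_j$ and the corresponding variables $\alpha+\sigma\sqrt\gamma\,\zeta_{\mathcal J}$. The divergence is therefore at most $p\delta^2/(\sigma^2\gamma)\le pc_1/\sigma^2$. The two-point bound and $n\le4T$ conclude the proof. $\square$

### 5.3 Proofs of the main results

**Proof of Proposition 3.1** On $\{D\ge T/2\}$, (H1) gives
$$|\hat r_w-r(x)|\le C_0h^\eta+\frac2T\Big|\int_0^Tw_t\varepsilon_t\,dt\Big|.$$
By (H3), $\mathbb E[w_sw_t\varepsilon_s\varepsilon_t]\le g(|s-t|)\mathbb E[w_sw_t]$. This yields the first two terms. The complementary event has probability at most $4\mathrm{Var}(D)/T^2$, and (2) yields the third. Neither the flow nor the monotonicity of $g$ has been used. $\square$

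Set $G:=\sum_{k\in\mathbb Z}g((|k|-1)_+)<\infty$. Suppose that $X$ is Markov and that (D2) holds. Take $w$ from Lemma 5.3 with $p=\pi(h)/2$. Splitting $[0,T]$ into unit intervals and using (3), we find
$$\iint_{[0,T]^2}g(|s-t|)\mathbb E[w_sw_t]\,ds\,dt\le2GT\,\mathbb EW^2,\qquad\mathrm{Var}(D)\le CT\,\mathbb EW^2.$$
Proposition 3.1, applied to $w/\mu(w)$, then gives
$$\sup_{\mathcal M}\mathbb E(\hat r_w-r(x))^2\le C\Big(h^{2\eta}+\frac1{T\pi(h)}\Big).\tag{8}$$

**Proof of Theorem 3.1** The formula for $\kappa_*$ is Lemma 5.2.

Assume (D1). For fixed $h$ and $M$, Lemma 5.5 gives $\liminf T\mathcal R_T\ge c/\kappa(h,M)$. We then let $h\to0$ and $M\to\infty$. If $\kappa_*>0$, Lemma 5.4 with $h=e^{-T}$ and $M=e^T$ gives kernels whose maximal risk is at most $(C/\kappa_*+o(1))/T$.

In the Markov case, Lemmas 5.1 and 5.3 give $\kappa_*\le\inf_h\pi(h)\le8\kappa_*$. We argue in the same way, using Lemma 5.5 with $M=1$ and (8) with $h=e^{-T}$. $\square$

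**Proof of Theorem 3.2** Let $\bar h_k:=\Delta_k(T)^{1/(2\eta)}$, so that $2\bar h_k\le h_1$ for large $T$. The function $h\mapsto Th^{2\eta}\kappa(h,h^{-k\eta})$ is increasing. It is thus smaller than $1$ at $\bar h_k/2$, and at least $1$ at $2\bar h_k$.

*Lower bounds.* Take $h=\bar h_k/2$ and $M=h^{-k\eta}$. Lemma 5.5 with $k=0$ gives (i). Lemma 5.5 with $k=1$ and Lemma 5.6 with $k=2$ give the lower bounds in (ii) and (iii).

*Upper bounds.* For (ii) and (iii), apply Lemma 5.4 with $h=2\bar h_2$ and $M=h^{-2\eta}$. For (iv), apply (8) with $h=2\bar h_0$, which matches (i). In that case $\kappa\ge\pi/8$ also gives $\Delta_2\le8\Delta_0$ for large $T$. $\square$

**Proof of Theorem 3.3** The lower bound is Lemma 5.5 with $M=1$ and $h=\bar h_0/2$.

When $\hat h$ exists, $\tilde r$ is an average with $\mathcal T$-measurable weights, and each interval indexed by $J(\hat h)$ has mass $1/N(\hat h)$. On $\mathcal M^*$, therefore,
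$$\mathbb E\big((\tilde r-r(x))^2\mid\mathcal T\big)\le C_0^2\hat h^{2\eta}+G/N(\hat h)\le C\hat h^{2\eta}\le C.$$
When $\hat h$ does not exist, the loss is at most $R$.

For large $T$, let $h$ be the smallest grid value with $h^{2\eta}>4\Delta_0$. Then $h^{2\eta}\le C\Delta_0$ and $\mathbb EN(h)=\lfloor T\rfloor\pi(h)\ge2h^{-2\eta}$. On $\{N(h)\ge\mathbb EN(h)/2\}$, the bandwidth $\hat h$ exists and is at most $h$. By (3) and Chebyshev's inequality, the complement has probability at most $C/\mathbb EN(h)\le Ch^{2\eta}$. The risk is thus at most $C\Delta_0$. $\square$

**Proof of Proposition 4.1** During a run, the position determines the speed $V$ and the age $s$, so $X$ is Markov. Under $\mu$, the point $z$ has mass $1/2$, and otherwise $(V,s)$ is uniform on the unit square. In particular, $\pi(h)\ge\mathbb P(X_0\ne z)=1/2$.

The transition kernel satisfies $P_1(y,\{z\})\ge e^{-1}$ for every state $y$. By Doeblin's theorem, $P_t(y,\{z\})\to1/2$ exponentially fast, uniformly in $y$. For $t>1$, the density of $P_t(y,\cdot)$ with respect to $\mu$ is $2P_t(y,\{z\})$ at $z$, and $2P_{t-s}(y,\{z\})$ at a point of age $s$. So $X$ and $|X|$ are exponentially $\psi$-mixing, and (D1) and (D2) hold for both.

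(i) Theorem 3.1 gives $\mathcal R_T\asymp1/T$. For the indicator kernel, take $Y_t=c_1|X_t|^\eta+\sigma(\beta_t-\beta_{t-1})$, with $\beta$ an independent Wiener process. This response is in $\mathcal M$ for small $c_1$ and $\sigma$.

We work on the event that $X_0=X_T=z$ and that $[0,T]$ contains between $T/4$ and $T$ runs. Its probability tends to $1/4$. Given the times of the runs, their speeds $V_j$ are i.i.d. uniform. Set $u:=\max(h,T^{-1}\log T)$. With conditional probability tending to $1$, uniformly in $h\le1$:

(a) at least $Tu/24$ speeds lie in $[2u/3,u]$, by Chebyshev's inequality;

(b) $\sum_j1/V_j\le T\log^2T$, by Markov's inequality after discarding the event $\{\min_jV_j<T^{-2}\}$.

Run $j$ stays in $B(h)$ during an interval of length $o_j=h/\max(h,V_j)$. By (b), $\sum_jo_j\le hT\log^2T$, and the runs in (a) have $o_j\ge h/u$. The noise has covariance $\sigma^2(1-|s-t|)_+$, so the conditional variance of the estimator is at least
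$$\frac{2\sigma^2}3\,\frac{\sum_jo_j^2}{(\sum_jo_j)^2}\ge\frac c{Tu\log^4T}.$$
If $u>h$, this equals $c/\log^5T$, which suffices. If $u=h$, each run in (a) spends a time at least $1/4$ in $B(h)\setminus B(h/2)$. The conditional bias is then at least $ch^\eta/\log^2T$. We conclude by minimizing $h^{2\eta}+1/(Th)$.

(ii) During runs, the pair $(|X_t|,V)$ has density $1/(2v)$ on $\{0<y<v<1\}$. Let $h\le1/e$ and $\ell:=\log(1/h)$. The interval $[0,1]$ meets at most two runs, and $\mathbb E\min(1,h/V)^2\le2h$. For $w=\mathbb 1_{B(h)}$, we thus have $\mathbb EW\ge h\ell/2$ and $\mathbb EW^2\le8h$. Lemma 5.1-(i) gives $\kappa(h,M)\ge h\ell^2/32$.

Conversely, let $Z$ equal $\ell$ if $[0,1]$ meets a run of speed at most $eh$, and $0$ otherwise. For $t\in[0,1]$ and $0<y\le h$,
$$\mathbb E\big(Z\ \big|\ |X_t|=y\big)\ge\ell\,\frac{\log(eh/y)}{\log(1/y)}\ge1.$$
Lemma 5.1-(ii) gives $\kappa(h,M)\le\mathbb EZ^2\le2eh\ell^2$ for all $M\ge\ell$. It follows that
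$$\Delta_1(T)\asymp\Delta_2(T)\asymp(T\log^2T)^{-2\eta/(2\eta+1)},$$
and Theorem 3.2-(ii) ends the proof. $\square$
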